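# A MULTILEVEL CORRECTION METHOD FOR ALL STATIONARY POINTS OF BOX-CONSTRAINED SEMILINEAR ELLIPTIC TRACKING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributed tracking problems with finite constant control bounds and regularization parameter $\alpha\in[0,1]$. The state equation is elliptic, has a monotone $C^2$ nonlinearity, and is posed on a polygon or a convex polyhedron. For targets in a fixed ball of $L^2$, we prove that one coarse finite element space, independent of $\alpha$, determines all stationary points. For each $\alpha$ their number is finite for almost every coarse component of the target, and its mean is bounded uniformly in $\alpha$. We then construct a randomized multilevel correction method that approximates every stationary point, saddle points included. Its expected cost, averaged over the coarse component of the target, is that of one linear boundary value problem up to a constant and a fixed power of a logarithm. In particular, a global minimizer is found to objective accuracy $\varepsilon$ at mean cost $O(\varepsilon^{-d/2}|\log\varepsilon|^{d+5})$, uniformly in $\alpha$. No initial guess, second order condition or assumption on active sets is needed. Costs are counted in real arithmetic with exact element integrals.

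**Keywords:** Optimal control, semilinear elliptic equation, control constraints, multilevel correction, generic finiteness, global optimization

**Subject Classification:** 49K20, 49M41, 65N30, 65N55, 90C26

## 1. Introduction

A basic aim in PDE-constrained optimization is to solve an optimal control problem (OCP) at about the cost of a boundary value problem (BVP). The multilevel correction method does this by confining the optimization to a fixed coarse space. It was introduced for eigenvalue problems in [23] and carried over to OCPs by Gong, Xie and Yan [17]. In [18] the same authors proved convergence and quasi-optimality of an adaptive version for linear-quadratic problems. They observed that the coarsest mesh apparently has to be refined as the regularization parameter $\alpha$ decreases [18, Remark 3.2].

A reduction to a coarse space matters most when the state equation is nonlinear, because a space of fixed dimension can be searched exhaustively. The problem is then nonconvex in general, and even global minimizers need not be unique [10, 26]. The established theory treats one local minimizer satisfying a second order condition, see [3] for $\alpha>0$ and [8, 15] for $\alpha=0$. Ahmad Ali, Deckelnick and Hinze [1] certify global optimality when the adjoint state is below a threshold, which tends to zero with $\alpha$. Branch-and-bound methods and convex relaxations in function space are developed in [7, 21, 27]. Deflation [12] finds several solutions of a nonlinear equation but does not guarantee that none is missed.

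In this paper we show that multilevel correction can approximate the entire solution set of the optimality system. We treat distributed tracking problems with finite constant control bounds, a monotone $C^2$ nonlinearity, $\alpha\in[0,1]$ and targets in a fixed ball of $L^2$, on polygons and convex polyhedra. Below, "almost every" and "mean" refer to Lebesgue measure on the coarse component of the target. The remaining component is arbitrary. There are three main results.

1. A coarse space independent of $\alpha$ determines all stationary points. For each $\alpha$ there are finitely many for almost every target, and their mean number is bounded independently of $\alpha$ (Theorems 3.3 and 3.5).
2. For every target, our method approximates every stationary point to accuracy $O(\delta)$, measured by $\sqrt\alpha$ times the $L^2$ error of the control plus the $L^2$ error of the state. For almost every target the computed set converges to the stationary set at this rate in the Hausdorff distance (Theorem 5.2).
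3. The method is randomized, and its mean expected cost is
$$O\big((\delta(\delta+\sqrt\alpha))^{-d/2}\,|\log\delta|^{d+5}\big),$$
uniformly in $\alpha$, when element integrals are counted as single operations (Theorem 5.3).

For comparison, the standard argument for variational discretization [20] of a *convex* problem on a mesh of size $h$ gives the accuracy $\delta=h^2/(h+\sqrt\alpha)$. For this $\delta$ our cost is $O(h^{-d}|\log h|^{d+5})$. To our knowledge, neither the uniform bound on the number of stationary points nor a complete method of nearly linear cost was known for these problems.

The coarse space can be independent of $\alpha$ for the following reason. The negative part of the second variation carries the adjoint state $p$ as a weight. Where $|p|$ is small, the tracking term dominates it. Where $|p|$ is not small, changing the control is expensive, either through the regularization or because a bound is strongly active. There the state increment nearly solves a homogeneous elliptic equation, so a coarse mesh resolves it.

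Several of our tools come from earlier work. The expansion (2.8) is the one used in [1]. Determining modes and generic finiteness go back to [13, 14] for the Navier–Stokes equations. Finite dimensional reduction of critical point problems appears in [2], and stabilization through coarse modes in [4]. The parametrization in Theorem 3.5 is Minty's [24], see [28] for nonconvex functions. Averaging over perturbed data follows smoothed analysis [29], which was applied to low-rank nonconvex problems in [22]. The fine level solver combines a multilevel norm in the spirit of [5] with random coordinate descent [25].

Section 2 describes the problem and its discretization. Section 3 constructs the coarse space and proves finiteness. The method is formulated in Section 4, and its convergence and complexity are proved in Section 5.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $|\cdot|$ for the Euclidean norm. Constants, including those hidden in $\lesssim$ and $\approx$, depend only on the mesh family and on $\Omega,L,\phi,u_a,u_b,R$ introduced below. They never depend on $\alpha$, $\delta$ or the individual target.

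## 2. Finite element method for the semilinear optimal control problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polygon ($d=2$) or a bounded convex polyhedron ($d=3$). Let $Ly=-\operatorname{div}(A\nabla y)+a_0y$, where $A$ is Lipschitz continuous, symmetric and uniformly positive definite, and $0\le a_0\in L^\infty(\Omega)$. The associated bilinear form is $a(\cdot,\cdot)$, and $S=L^{-1}$ is the solution operator with homogeneous Dirichlet conditions.

For a nondecreasing $\phi\in C^2(\mathbb R)$, let $y_u\in H_0^1(\Omega)\cap L^\infty(\Omega)$ solve
$$Ly+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}$$
We consider
$$\min_{u\in U_{ad}}J(u)=\frac12\|y_u-y_d\|^2+\frac\alpha2\|u\|^2,\qquad U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}, \tag{2.2}$$
with real numbers $u_a<u_b$ and $\alpha\in[0,1]$. A global minimizer exists, see [30]. Our results concern targets with $\|y_d\|\le R$, where $R>0$ is arbitrary but fixed. To leave room for perturbations, the estimates are proved for $\|y_d\|\le R+1$.

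The adjoint state $p_u\in H_0^1(\Omega)$ solves $Lp+\phi'(y_u)p=y_u-y_d$, and $g_u=p_u+\alpha u$ is the gradient of $J$. A control $\bar u\in U_{ad}$ is *stationary* if
$$(g_{\bar u},u-\bar u)\ge0\qquad\forall u\in U_{ad}. \tag{2.3}$$
We denote the set of stationary controls by $\Sigma(y_d)$. Distances between controls are measured in the norm
$$\|v\|_\alpha^2=\alpha\|v\|^2+\|Sv\|^2 .$$
For $\delta\ge0$ we call $\bar u\in U_{ad}$ *$\delta$-stationary* if
$$(g_{\bar u},v)\ge-\|v\|_\alpha^2-\delta^2\qquad\forall v\in U_{ad}-\bar u. \tag{2.4}$$
Replacing $v$ by $\sigma v$ gives
$$(g_{\bar u},v)\ge-\sigma\|v\|_\alpha^2-\delta^2/\sigma\qquad\forall\sigma\in(0,1]. \tag{2.5}$$
In particular, $0$-stationary means stationary.

We use two groups of standard facts.

**(F1)** The operator $S$ is self-adjoint and bounded from $L^2(\Omega)$ to $H_0^1(\Omega)\cap C^{0,1/2}(\bar\Omega)$. By duality, $\|Sv\|\lesssim\|v\|_{L^1}$. On $X=H^2(\Omega)\cap H_0^1(\Omega)$ we have $\|z\|_{H^2}\approx\|Lz\|$, and $LX$ has finite codimension in $L^2(\Omega)$. See [19, Chapters 3–5].

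**(F2)** There are nested shape regular meshes $\mathcal T_h$, $h=2^{-\ell}$, $\ell\ge1$, with $O(h^{-d})$ elements of diameter $O(h)$, whose continuous piecewise linear spaces $V_h\subset H_0^1(\Omega)$ satisfy
$$\inf_{v_h\in V_h}\|Sf-v_h\|_{H^1}\lesssim h\|f\|.$$
The form $a$ has a uniform preconditioner on $V_h$ of cost $O(h^{-d})$. Uniform refinement suffices on convex domains. On nonconvex polygons one takes bisection meshes graded towards the corners. See [5, 9, 16].

By the Aubin–Nitsche argument, the Ritz projection $R_h$ satisfies $\|Sf-R_hSf\|\lesssim h^2\|f\|$.

The maximum principle gives $|y_u|\le S|u-\phi(0)|\lesssim1$ on $U_{ad}$. Cutting off $\phi'$ outside this range changes no state or adjoint state. We therefore assume that $0\le\phi'\le K$ and $|\phi''|\le K$ on $\mathbb R$.

**Lemma 2.1.** *Let $u,\bar u\in U_{ad}$, $v=u-\bar u$ and $w=y_u-y_{\bar u}$. Then*
$$\|y_u\|_{H^1}+\|p_u\|_{C^{0,1/2}}\lesssim1, \tag{2.6}$$
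$$\|w\|\approx\|Sv\|,\qquad\|p_u-p_{\bar u}\|_{L^\infty}\lesssim\|w\|, \tag{2.7}$$
$$\Big|J(u)-J(\bar u)-(g_{\bar u},v)-\frac\alpha2\|v\|^2-\frac12\|w\|^2\Big|\le\frac K2\int_\Omega|p_{\bar u}|w^2\,dx. \tag{2.8}$$

*Proof.* For a function $0\le\rho\le K$ put $S_\rho=(L+\rho)^{-1}$. Since $S_\rho f=S(f-\rho S_\rho f)$, these operators are uniformly bounded from $L^2$ to $H_0^1\cap C^{0,1/2}$. This gives (2.6).

With $\rho=\int_0^1\phi'(y_{\bar u}+sw)\,ds$ we have
$$Lw+\rho w=v,\qquad Sv=w+S(\rho w),\qquad w=Sv-S_\rho(\rho Sv). \tag{2.9}$$
Also $p_u-p_{\bar u}=S_{\phi'(y_u)}\big(w-(\phi'(y_u)-\phi'(y_{\bar u}))p_{\bar u}\big)$. These identities give (2.7).

Finally, the state and adjoint equations yield
$$(p_{\bar u},v)=(y_{\bar u}-y_d,w)+\big(p_{\bar u},\phi(y_u)-\phi(y_{\bar u})-\phi'(y_{\bar u})w\big).$$
Expanding the squares in $J$ proves (2.8). □

We count as one operation a real arithmetic operation, a comparison, the choice of a random element, or an element integral involving the data, $\phi$ or $\phi'$. As in variational discretization [20], the controls we compute are, on each element, projections of affine functions onto $[u_a,u_b]$. We call these *discrete controls*.

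**Lemma 2.2.** *For a discrete control $u$ on $\mathcal T_h$, $h=2^{-\ell}$, one can compute $y_h,p_h\in V_h$ with $\|y_u-y_h\|+\|p_u-p_h\|\lesssim h^2$ in $O(\ell h^{-d})$ operations.*

*Proof.* The Galerkin equation for (2.1) is strongly monotone and Lipschitz continuous in the energy norm. The same holds for the adjoint equation with $y_h$ in place of $y_u$. A damped Richardson iteration with the preconditioner of (F2) therefore solves each of them to accuracy $h^2$ in $O(\ell)$ steps.

Let $\hat y,\hat p$ be the exact Galerkin solutions, $e=R_hy_u-\hat y$ and $e'=R_hp_u-\hat p$. By monotonicity,
$$a(e,e)\le(\phi(R_hy_u)-\phi(y_u),e),\qquad a(e',e')\le(y_u-y_h+\phi'(y_h)R_hp_u-\phi'(y_u)p_u,e').$$
The functions $Ly_u,Lp_u$ are bounded in $L^2$, and $p_u$ is bounded in $L^\infty$. Hence first $e$ and then $e'$ are $O(h^2)$. □

## 3. Reduction of the optimal control problem to a coarse space

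Let $Q$ be the $L^2$ projection onto a space $V_H$ from (F2), and set $B=QS$. We have $\|z-Qz\|\lesssim H\|\nabla z\|$ for $z\in H_0^1(\Omega)$. Until $H$ is fixed in Theorem 3.3, all constants are independent of $H$. We keep the notation $v,w$ of Lemma 2.1.

The first lemma bounds the remainder in (2.8). Its essential feature is that the control increment enters (3.1) only through the product $p_{\bar u}v$.

**Lemma 3.1.** *For all $u,\bar u\in U_{ad}$,*
$$\int_\Omega|p_{\bar u}|w^2\,dx\lesssim H^{1/2}\big(\|p_{\bar u}v\|^2+\|w\|^2\big)+\|Qw\|\,\|w\|, \tag{3.1}$$
$$\|Qw\|\lesssim\|Bv\|+H\|w\|. \tag{3.2}$$

*Proof.* Write $p=p_{\bar u}$ and define
$$\beta(x)=\min_{x'\in\bar\Omega}\big(|p(x')|+H^{-1/2}|x-x'|\big).$$
Then $0\le\beta\le|p|$ and $|\nabla\beta|\le H^{-1/2}$. By (2.6),
$$|p|-\beta\le\sup_{r\ge0}\,(Cr^{1/2}-H^{-1/2}r)\lesssim H^{1/2}.$$
Testing the first equation in (2.9) with $\beta^2w$ gives
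$$\int_\Omega A\nabla(\beta w)\cdot\nabla(\beta w)\,dx\le(\beta v,\beta w)+\int_\Omega w^2A\nabla\beta\cdot\nabla\beta\,dx .$$
Thus $\|\nabla(\beta w)\|\lesssim\|pv\|+H^{-1/2}\|w\|$, and
$$\int_\Omega\beta w^2dx=(\beta w,Qw)+((I-Q)(\beta w),w)\lesssim\big(\|Qw\|+H\|pv\|+H^{1/2}\|w\|\big)\|w\|.$$
This proves (3.1).

For (3.2), take $e\in V_H$ with $\|e\|=1$ and put $z=\rho S_\rho e$, with $\rho$ as in (2.9). Both factors are bounded in $H^1\cap L^\infty$, so $z$ is bounded in $H_0^1(\Omega)$. The last identity in (2.9) gives
$$(w,e)=(Sv,e-z)=(Bv,e-z)-(Sv,(I-Q)z)\lesssim\|Bv\|+H\|w\|.\qquad\square$$

Next we show that approximate stationarity controls this product.

**Lemma 3.2.** *There is a constant $s>0$ such that every $\delta$-stationary $\bar u$ satisfies*
$$(g_{\bar u},v)\ge s\|g_{\bar u}v\|^2-\sigma\|v\|_\alpha^2-2\delta^2/\sigma\qquad\forall v\in U_{ad}-\bar u,\ \sigma\in(0,1].$$

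*Proof.* Write $g=g_{\bar u}$. Both $g$ and $v$ are uniformly bounded, so $s|gv|\le\frac12$ for a small constant $s$. Then $z=(\frac12-sgv)v$ belongs to $U_{ad}-\bar u$, and
$$\|z\|_\alpha^2\le\tfrac12\|v\|_\alpha^2+Cs^2\|gv\|^2 .$$
Applying (2.5) to $z$ yields
$$\tfrac12(g,v)-s\|gv\|^2\ge-\tfrac\sigma2\|v\|_\alpha^2-Cs^2\|gv\|^2-\delta^2/\sigma .$$
The claim follows once $Cs\le\frac12$. □

**Theorem 3.3.** *There are a mesh size $H$ and constants $c_1,C_1,\lambda>0$ with the following property. Let $\alpha\in[0,1]$ and $\|y_d\|\le R+1$, let $\bar u$ be $\delta$-stationary, and let $u\in U_{ad}$. Put*
$$D=(g_{\bar u},v)+\frac\alpha2\|v\|^2+\frac12\|w\|^2+C_1\delta^2,\qquad\mu=\min\{\|Qw\|,\|Bv\|\}.$$
*Then $D\ge c_1\|v\|_\alpha^2$, and*
$$\frac K2\int_\Omega(|p_{\bar u}|+|p_u|)w^2\,dx\le\frac14D+\frac\lambda8\mu^2, \tag{3.3}$$
$$J(u)-J(\bar u)+\frac\lambda8\mu^2\ge\frac34D-C_1\delta^2. \tag{3.4}$$
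*Moreover, $\|f-Qf\|\le\frac12\|f\|$ for all $f\in(LX)^\perp$.*

*Proof.* By (2.7) there is a constant $c_1\in(0,1]$ with $\frac\alpha2\|v\|^2+\frac12\|w\|^2\ge2c_1\|v\|_\alpha^2$. Set $C_1=2/c_1$. Lemma 3.2 with $\sigma=c_1$ gives
$$D\ge s\|g_{\bar u}v\|^2+c_1\|v\|_\alpha^2 .$$
Since $\bar u$ and $v$ are bounded, (2.7) implies
$$\|p_{\bar u}v\|\lesssim\|g_{\bar u}v\|+\alpha\|v\|,\qquad\|p_uv\|\lesssim\|p_{\bar u}v\|+\|w\|.$$
Hence $\|p_{\bar u}v\|^2+\|p_uv\|^2+\|w\|^2\lesssim D$.

Apply (3.1) twice, the second time with $u$ and $\bar u$ interchanged. By (3.2) we have $\|Qw\|\lesssim\mu+H\|w\|$. The left side of (3.3) is therefore at most
$$CH^{1/2}D+C\mu D^{1/2}.$$
Choose $H$ with $CH^{1/2}\le\frac18$. Young's inequality gives (3.3), and (2.8) then gives (3.4).

The last assertion holds for small $H$ because $(LX)^\perp$ is finite dimensional. □

From now on $H$ and $\lambda$ are fixed, and $n=\dim V_H$. Adding (3.4) for two stationary controls of the same problem gives $\|v\|_\alpha\lesssim\mu$. Thus a stationary control $\bar u$ is determined by $B\bar u\in V_H$.

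Theorem 3.3 also gives a backward error estimate.

**Lemma 3.4.** *If $\bar u$ is $\delta$-stationary for $y_d$, there are $t\in V_H$ and $\hat u\in\Sigma(y_d+t)$ with $\|t\|+\|\hat u-\bar u\|_\alpha\lesssim\delta$.*

*Proof.* Let $\hat u$ minimize $J(u)+\frac\lambda2\|Q(y_u-y_{\bar u})\|^2$ over $U_{ad}$. It exists because $u\mapsto y_u$ is weak-to-strong continuous by (2.7). The minimum is at most $J(\bar u)$, so (3.4) gives $\|\hat u-\bar u\|_\alpha\lesssim\delta$. The first order condition at $\hat u$ is (2.3) for the target $y_d+t$, where $t=-\lambda Q(y_{\hat u}-y_{\bar u})$. By (2.7), $\|t\|\lesssim\delta$. □

For $y_0\in L^2(\Omega)$ define
$$\mathcal Y_r=\{y_d\in y_0+V_H:\|y_d\|\le r\}.$$
This set carries the $n$-dimensional Lebesgue measure induced by the $L^2$ norm.

**Theorem 3.5.** *Let $\alpha\in[0,1]$ and $y_0\in L^2(\Omega)$. The following statements hold, with constants independent of $\alpha$ and $y_0$.*

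*(a) $\displaystyle\int_{\mathcal Y_R}\#\Sigma(y_d)\,dy_d\lesssim1$.*

*(b) For almost every $y_d\in\mathcal Y_R$, the set $\Sigma(y_d)$ is finite and there is $\kappa=\kappa(\alpha,y_d)<\infty$ such that, for all $\delta\ge0$, every $\delta$-stationary control lies within $\kappa\delta$ of $\Sigma(y_d)$.*

*(c) For each $\delta>0$ there is a measurable function $\nu_\delta$ on $\mathcal Y_R$ with $\int_{\mathcal Y_R}\nu_\delta\lesssim1$ such that the $\delta$-stationary controls for $y_d$ are covered by $\nu_\delta(y_d)$ balls of radius $C\delta$.*

*Proof.* We first parametrize the set of stationary pairs
$$\mathcal M=\{(y_d,u):y_d\in\mathcal Y_{R+1},\ u\in\Sigma(y_d)\}$$
by $\zeta=Q(y_d+\lambda y_u)\in V_H$. Take two pairs, with objective functionals $J_1,J_2$. Put $t=y_{d,1}-y_{d,2}\in V_H$, $v=u_1-u_2$ and $w=y_{u_1}-y_{u_2}$. By (3.4) with $\delta=0$,
$$(t,w)=J_1(u_2)-J_1(u_1)+J_2(u_1)-J_2(u_2)\ge\frac32c_1\|v\|_\alpha^2-\frac\lambda4\|Qw\|^2 .$$
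Consequently
$$\|\zeta_1-\zeta_2\|^2=\|t\|^2+2\lambda(t,w)+\lambda^2\|Qw\|^2\ge\|t\|^2+3\lambda c_1\|v\|_\alpha^2. \tag{3.5}$$
So $\mathcal M$ is in bijection with a set $E\subset V_H$ contained in a ball of constant radius. The inverse $\zeta\mapsto(\tau(\zeta),U(\zeta))$ is uniformly Lipschitz continuous.

The set $E$ is closed. Indeed, if $\zeta_j\in E$ converge, then the targets converge by (3.5). The controls converge weakly in $L^2$, and strongly if $\alpha>0$. The states converge in $L^2$ and the adjoint states uniformly, so (2.3) passes to the limit.

(a) Extend $\tau$ to a Lipschitz map $V_H\to y_0+V_H$ with a uniform Lipschitz constant. The area formula [11, §3.3] gives
$$\int_{\mathcal Y_{R+1}}\#\Sigma(y_d)\,dy_d=\int_E|\det D\tau|\,d\zeta\lesssim1 .$$

For (b) and (c), choose a constant $\delta_*\in(0,1]$ such that $\|t\|\le1$ in Lemma 3.4 whenever $\delta\le\delta_*$. The assertions about $\delta>\delta_*$ follow from the boundedness of $U_{ad}$. If $\delta\le\delta_*$ and $\bar u$ is $\delta$-stationary for $y_d\in\mathcal Y_R$, Lemma 3.4 provides $\zeta\in E$ with
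$$\|\tau(\zeta)-y_d\|+\|U(\zeta)-\bar u\|_\alpha\lesssim\delta. \tag{3.6}$$

(b) Let $Z\subset E$ consist of the points where $D\tau$ does not exist or is singular. By Rademacher's theorem and the area formula, $\tau(Z)$ is a null set. Fix $y_d\in\mathcal Y_R\setminus\tau(Z)$ and let $F=E\cap\tau^{-1}(y_d)$. This set is compact, and it is nonempty because a minimizer exists.

Each $\zeta^*\in F$ has an open neighborhood on which $\|\tau(\zeta)-y_d\|$ is at least a positive multiple of $\|\zeta-\zeta^*\|$. Hence $F$ is finite. On the remaining compact part of $E$, the function $\|\tau-y_d\|$ is bounded away from zero. Thus, for some finite $\kappa'$,
$$\operatorname{dist}(\zeta,F)\le\kappa'\|\tau(\zeta)-y_d\|\qquad\forall\zeta\in E.$$
Together with (3.5) and (3.6), this proves (b).

(c) Choose a $\delta$-net $\{\zeta_i\}\subset E$ with $O(\delta^{-n})$ points. By (3.5), the estimate (3.6) holds with some $\zeta_i$ in place of $\zeta$ and with right side $C\delta$. We may therefore take
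$$\nu_\delta(y_d)=\#\{i:\|\tau(\zeta_i)-y_d\|\le C\delta\}.$$
Each index contributes $O(\delta^n)$ to the integral of $\nu_\delta$. □

## 4. Multilevel correction method for semilinear optimal control problems

Fix an orthonormal basis $e_1,\dots,e_n$ of $V_H$ and identify $V_H$ with $\mathbb R^n$. Choose a constant $R_0$ with $B(U_{ad})\subset[-R_0,R_0]^n$. For $\xi$ in this cube define
$$J_\xi(u)=J(u)+\frac\lambda2\|Bu-\xi\|^2,\qquad G_u=g_u+\lambda S(Bu-\xi).$$
Then $G_u$ is the gradient of $J_\xi$. By (3.4), every stationary control $\bar u$, even a saddle point, is the unique global minimizer of $J_\xi$ for $\xi=B\bar u$. The method searches for these vectors $\xi$ in the coarse space and uses descent steps for $J_\xi$ on the fine meshes.

On the mesh $\mathcal T_h$, $h=2^{-\ell}$, compute $b_i\in V_h$ with $\|b_i-Se_i\|\lesssim h^2$ as in Lemma 2.2. Put $B_hv=\sum_i(v,b_i)e_i$, so that $\|(B-B_h)v\|\lesssim h^2\|v\|$. Let $\Pi_h$ be the $L^2$ projection onto discontinuous piecewise affine functions. The descent steps require a sparse substitute for the norm $\|Sv\|$.

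**Lemma 4.1.** *In $O(\ell h^{-d})$ operations one can construct a linear map $W$ from $L^2(\Omega)$ to a Euclidean space such that $W=W\Pi_h$, each element of $\mathcal T_h$ contributes to $O(\ell)$ components of $W$, and*
$$\|Sv\|^2\lesssim|Wv|^2+h^4\|v\|^2,\qquad|Wv|^2\lesssim\ell^2\big(\|Sv\|^2+h^4\|v\|^2\big). \tag{4.1}$$

*Proof.* *Step 1: local approximation.* Let $r_j=r_02^{-j}$ for $0\le j\le\ell$, with a small constant $r_0$. On level $j$ take the tensor product quadratic B-splines $\chi$ of the grid $r_j\mathbb Z^d$ whose open support cubes $\omega$ meet $\Omega$. They form a partition of unity on $\Omega$, and $|D^m\chi|\lesssim r_j^{-m}$ for $m\le2$. Let $P_\chi$ be the space of affine functions that vanish on every facet of $\Omega$ meeting $\bar\omega$. Then $\chi P_\chi\subset X$.

We claim that for $z\in X$ there is $\pi_\chi\in P_\chi$ with
$$\sup_{\Omega\cap2\omega}|z-\pi_\chi|\lesssim\eta_\chi:=r_j^{2-d/2}\|D^2z\|_{L^2(\Omega\cap C\omega)}, \tag{4.2}$$
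where $2\omega$ and $C\omega$ are concentric dilates. Since $\Omega$ is Lipschitz, $\Omega\cap2\omega$ lies in a subdomain of $\Omega\cap C\omega$ that is star-shaped with respect to a ball of radius $\gtrsim r_j$. The Bramble–Hilbert lemma [6, §4.3] gives an affine function $\pi$ satisfying the estimate in (4.2). If no facet meets $\bar\omega$, take $\pi_\chi=\pi$.

If a facet $F$ meets $\bar\omega$, then $F\cap2\omega$ contains a $(d-1)$-dimensional ball of radius $\gtrsim r_j$, on which $|\pi|\lesssim\eta_\chi$. Hence $\pi$ differs on $2\omega$ by $O(\eta_\chi)$ from an affine function vanishing on $F$. This settles the case of one facet. If two facets meet $\bar\omega$, they are not parallel, as $r_0$ is small. The tangential derivatives of $\pi$ along both are $O(\eta_\chi/r_j)$. Therefore $|\pi|\lesssim\eta_\chi$ on $2\omega$, and we take $\pi_\chi=0$.

*Step 2: the components.* For $j\ge1$ let $\Psi_j$ be the family of functions
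$$\psi=r_j^{2-d/2}\chi\chi'\pi .$$
Here $\chi$ and $\chi'$ have levels $j$ and $j-1$, and $\Omega\cap\omega\cap\omega'\neq\emptyset$. The function $\pi$ runs through a basis of $P_\chi+P_{\chi'}$ that is orthonormal for normalized Lebesgue measure on $\omega$. For $j=0$ use the same formula with $\chi'=1$ and $P_{\chi'}=\{0\}$.

The functions in $\Psi_j$ belong to $X$, are uniformly bounded in $H^2$, and have boundedly overlapping supports. Thus $\|\sum c_\psi\psi\|_{H^2}\lesssim|c|$. Set $W_jv=((v,\psi))_{\psi\in\Psi_j}$. Since $(v,\psi)=(Sv,L\psi)$, duality gives
$$|W_jv|\lesssim\|Sv\|. \tag{4.3}$$

*Step 3: the converse bound.* For $z\in X$ put $z_j=\sum_\chi\chi\pi_\chi$ on level $j$, and $z_{-1}=0$. Then
$$z_j-z_{j-1}=\sum_{\chi,\chi'}\chi\chi'(\pi_\chi-\pi_{\chi'}).$$
For $j\ge1$ the set $\Omega\cap2\omega\cap2\omega'$ contains a ball of radius $\gtrsim r_j$. So (4.2) gives $|\pi_\chi-\pi_{\chi'}|\lesssim\eta_\chi+\eta_{\chi'}$ on $\omega$. For $j=0$ we have $|\pi_\chi|\lesssim\|z\|_{H^2}$ on $\omega$. In both cases $z_j-z_{j-1}$ is a combination of $\Psi_j$ with coefficient vector of length $\lesssim\|z\|_{H^2}$. Also $\|z-z_\ell\|\lesssim h^2\|z\|_{H^2}$ by (4.2). Therefore
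$$(v,z)\lesssim\|z\|_{H^2}\Big(\sum_{j=0}^\ell|W_jv|+h^2\|v\|\Big).$$

Now decompose $Sv=Lz+f$ with $z\in X$ and $f\perp LX$. By the last assertion of Theorem 3.3,
$$\|Sv\|^2=(v,z)+(Bv,f)+(Sv,f-Qf)\le(v,z)+\|Bv\|\|Sv\|+\tfrac12\|Sv\|^2 .$$
Since $\|z\|_{H^2}\lesssim\|Sv\|$, we obtain
$$\|Sv\|^2\lesssim\ell\sum_{j=0}^\ell|W_jv|^2+\|Bv\|^2+h^4\|v\|^2. \tag{4.4}$$

Define $Wv=(\sqrt\ell\,W_0\Pi_hv,\dots,\sqrt\ell\,W_\ell\Pi_hv,B_hv)$. By duality and the Aubin–Nitsche estimate, $\|S(v-\Pi_hv)\|\lesssim h^2\|v\|$. So (4.3) and (4.4), applied to $\Pi_hv$, give (4.1). Each element meets $O(1)$ supports on each level, which gives the sparsity and the cost. □

Consider now a tolerance $\delta\in(0,\frac12]$ and a problem with $\delta^2\le\alpha\le1$. Smaller $\alpha$ will be handled in Algorithm 4.3. Let $\ell$ be the least positive integer such that $h=2^{-\ell}$ satisfies
$$\ell^2h^2\le c_*\delta\sqrt\alpha,\qquad\text{and put}\quad\theta=\delta^2/\ell^2. \tag{4.5}$$
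Here $c_*\in(0,1]$ is a small constant, chosen in the proofs of Lemmas 4.5 and 5.1.

By Lemmas 2.1 and 4.1, after multiplying $W$ by a constant we have, for $u,u+z\in U_{ad}$,
$$J_\xi(u+z)\le J_\xi(u)+(G_u,z)+\frac\alpha2\|z\|^2+\frac12|Wz|^2+Ch^4\|z\|^2. \tag{4.6}$$
For a discrete control $u$, take $p_h$ from Lemma 2.2 and set
$$q=p_h+\lambda\sum_i(B_hu-\xi,e_i)b_i,\qquad m(z)=(q+\alpha u,z)+\frac\alpha2\|z\|^2+\frac12|Wz|^2 .$$
Then
$$\|q+\alpha u-G_u\|\lesssim h^2. \tag{4.7}$$
Let $m^*\le0$ be the minimum of $m$ over $U_{ad}-u$. The large constant $C_*$ below is chosen in Lemma 5.1.

**Algorithm 4.2.** *Correction step for given $\xi$, $\delta$ and $\alpha\ge\delta^2$.*

1. *Choose $h$ by (4.5) and set $u=u_a$.*
2. *Approximate the state and adjoint state on $\mathcal T_h$, and form $m$.*
3. *Compute $z\in U_{ad}-u$ with $m(z)\le m^*+\theta$ by the relaxation in Lemma 4.5.*
4. *If $m(z)<-2\theta$, replace $u$ by $u+z$. Reject $\xi$ if more than $C_*\ell^3$ replacements have been made, and otherwise return to step 2.*
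5. *If $m(z)\ge-2\theta$, stop. Accept $\xi$ and return $u$ if $\|B_hu-\xi\|\le C_*\delta$. Otherwise reject $\xi$.*

**Algorithm 4.3.** *Multilevel correction method for $\alpha\in[0,1]$.*

1. *Set $\mathcal C_0=\{[-R_0,R_0]^n\}$ and $k=1$.*
2. *Set $\delta_k=2^{-k}$ and $\alpha_k=\max\{\alpha,\delta_k^2\}$.*
3. *Divide each cube of $\mathcal C_{k-1}$ into $2^n$ congruent closed cubes.*
4. *Apply Algorithm 4.2 to the center of each new cube, with tolerance $\delta_k$ and parameter $\alpha_k$.*
5. *Let $\mathcal C_k$ be the set of accepted cubes and $\mathcal U_k$ the set of returned controls.*
6. *Increase $k$ by one and return to step 2.*

**Remark 4.4.** The correction step differs from that of [17, 18]. Only the nonconvex part of the optimization is assigned to $V_H$, and the convex part is relaxed on the fine mesh. The fine meshes are fixed a priori, and the adaptive refinement takes place among the cubes in $V_H$. We make no claim about the coarse mesh condition for the algorithm of [18].

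**Lemma 4.5.** *If $c_*$ is small enough, step 3 of Algorithm 4.2 can be carried out at expected cost $O(\ell^2h^{-d})$. The result always satisfies $m(z)\le m^*+\theta$, and $u+z$ is a discrete control.*

*Proof.* If $z$ is supported in one element $T$, then $\|Sz\|^2\lesssim|T|\|z\|^2$ by (F1). From (4.1), (4.5) and $\delta\le\sqrt\alpha$ we get, for small $c_*$,
$$|Wz|^2\le C\ell^2h^2\|z\|^2\le\frac\alpha2\|z\|^2. \tag{4.8}$$

Start from $u'=u$. For the current $u'$, the function $f=q+W^*W(u'-u)$ is piecewise affine. Define
$$\hat u=P_{[u_a,u_b]}(-f/\alpha),\qquad\Gamma_T=\int_T\Big(f(u'-\hat u)+\frac\alpha2(u'^2-\hat u^2)\Big)dx,\qquad\Gamma=\sum_T\Gamma_T,$$
where $P_{[u_a,u_b]}$ is the pointwise projection. Write $\Delta=m(u'-u)-m^*$. Linearizing the convex term $\frac12|W\cdot|^2$ shows that $\Delta\le\Gamma$. Pointwise strong convexity gives $\Gamma_T\ge\frac\alpha2\|u'-\hat u\|_{L^2(T)}^2$.

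One relaxation step chooses $T$ uniformly among the $N=\#\mathcal T_h$ elements and replaces $u'$ by $\hat u$ on $T$. By (4.8), this lowers $m$ by
$$\Gamma_T-\tfrac12|W((\hat u-u')1_T)|^2\ge\tfrac12\Gamma_T .$$
Hence $\Gamma\le2N\Delta$, and each step reduces the expectation of $\Delta$ by the factor $1-1/(2N)$. Initially $\Delta\lesssim1$.

We store the vector $W(u'-u)$, so that a step costs $O(\ell)$. After each block of $N$ steps we compute $\Gamma$ at cost $O(\ell N)$, and we stop if $\Gamma\le\theta$. By Markov's inequality, the probability of needing more than $j$ blocks is at most $CN\theta^{-1}e^{-j/2}$. Since $\theta\ge h^4$ by (4.5), the expected number of blocks is $O(\ell)$. □

## 5. Convergence and complexity of the multilevel correction method

We first show that a correction step accepts every $\xi$ near the coarse image of a stationary point, and that it returns only nearly stationary controls. Define $C_2>0$ by
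$$C_2^2=nR_0^2+|\Omega|\,(u_b-u_a)\max\{|u_a|,|u_b|\}. \tag{5.1}$$

**Lemma 5.1.** *The constants $c_*$ and $C_*$ can be chosen so that, for $0<\delta\le\frac12$ and $\delta^2\le\alpha\le1$, Algorithm 4.2 has the following properties.*

*(a) If $\bar u$ is $C_2\delta$-stationary and $\|B\bar u-\xi\|\le C_2\delta$, then $\xi$ is accepted. The returned control satisfies $\|u-\bar u\|_\alpha\lesssim\delta$ and $J(u)\le J(\bar u)+C\delta^2$.*

*(b) Whenever $\xi$ is accepted, the returned control is $C\delta$-stationary and $\|Bu-\xi\|\lesssim\delta$.*

*(c) The expected cost is $O\big((\delta\sqrt\alpha)^{-d/2}|\log\delta|^{d+5}\big)$.*

*Proof.* Suppose first that step 4 makes a replacement. Then $|m(z)|>2\theta$ and $|m^*|\le\frac32|m(z)|$. If $z^*$ minimizes $m$, strong convexity gives $\frac\alpha2\|z-z^*\|^2\le\theta$ and $\frac\alpha2\|z^*\|^2\le|m^*|$. Hence $\alpha\|z\|^2\lesssim|m(z)|$. By (4.5)–(4.7),
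$$J_\xi(u+z)-J_\xi(u)-m(z)\le Ch^2\|z\|\le Cc_*\sqrt{\theta\alpha}\,\|z\|\le Cc_*|m(z)|.$$
Fix $c_*$ so that the right side is at most $\frac12|m(z)|$ and (4.8) holds. Every replacement then satisfies
$$J_\xi(u+z)\le J_\xi(u)-\max\{\theta,|m^*|/3\}. \tag{5.2}$$

Next let $u$ be any iterate, $v'\in U_{ad}-u$ and $\sigma\in(0,1]$. By (4.5) we have $h^4\le\alpha$ and $h^2\|v'\|\le\delta\|v'\|_\alpha$. In particular, (4.1) gives $|Wv'|^2\lesssim\ell^2\|v'\|_\alpha^2$. The inequality $m^*\le m(\sigma\ell^{-2}v')$ and (4.7) therefore yield
$$-(G_u,v')\le\sigma^{-1}\ell^2|m^*|+C\delta\|v'\|_\alpha+C\sigma\|v'\|_\alpha^2. \tag{5.3}$$
When step 5 is reached, $|m^*|\le3\theta$, that is,
$$\ell^2|m^*|\le3\delta^2. \tag{5.4}$$

(a) Apply Theorem 3.3 with $C_2\delta$ in place of $\delta$, and write $v=u-\bar u$. Put
$$e(u)=J_\xi(u)-J_\xi(\bar u)+C_3\delta^2,\qquad C_3=(C_1+\lambda)C_2^2 .$$
The penalty at $u$ exceeds the penalty at $\bar u$ by
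$$\frac\lambda2\|Bv\|^2+\lambda(Bv,B\bar u-\xi)\ge\frac\lambda4\|Bv\|^2-\lambda C_2^2\delta^2 .$$
Thus (3.4) gives
$$e(u)\ge\tfrac34D\ge\tfrac34c_1\|v\|_\alpha^2\qquad\forall u\in U_{ad}. \tag{5.5}$$
Now use (2.8) with $u$ and $\bar u$ interchanged, and expand the penalty at $u$. By (3.3),
$$J_\xi(\bar u)-J_\xi(u)\ge-(G_u,v)+\frac\lambda2\|Bv\|^2-\frac14D-\frac\lambda8\|Bv\|^2 .$$
With (5.5) this implies
$$(G_u,v)\ge\tfrac23e(u)-C_3\delta^2 .$$
We combine this with (5.3) for $v'=-v$ and a small constant $\sigma$. By (5.5) and Young's inequality,
$$e(u)\lesssim\ell^2|m^*|+\delta^2. \tag{5.6}$$

At a replacement we have $\ell^2|m^*|>2\delta^2$, so $e(u)\lesssim\ell^2|m^*|$. Then (5.2) and $e\ge0$ give
$$e(u+z)\le(1-c\ell^{-2})\,e(u),\qquad e(u)\ge\theta .$$
Initially $e\lesssim1$, and $\theta\ge h^4$. Hence there can be only $O(\ell^3)$ replacements before step 5 is reached.

At that point $e(u)\lesssim\delta^2$ by (5.4) and (5.6). It follows that $\|v\|_\alpha\lesssim\delta$ and $J(u)\le J_\xi(u)\le J(\bar u)+C\delta^2$. Moreover,
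$$\|B_hu-\xi\|\le Ch^2+\|Bv\|+C_2\delta\lesssim\delta .$$
None of these constants depends on $C_*$, so $\xi$ is accepted if $C_*$ is large enough.

(b) Acceptance gives $\|Bu-\xi\|\lesssim\delta$, hence $|(G_u-g_u,v')|\lesssim\delta\|v'\|_\alpha$. By (5.3), (5.4) and Young's inequality, with a small constant $\sigma$,
$$-(g_u,v')\le\|v'\|_\alpha^2+C\delta^2\qquad\forall v'\in U_{ad}-u .$$

(c) There are $O(\ell^3)$ iterations. By Lemmas 2.2 and 4.5, each has expected cost $O(\ell^2h^{-d})$. The minimality of $\ell$ in (4.5) gives $\ell\lesssim|\log\delta|$ and $h^{-d}\lesssim\ell^d(\delta\sqrt\alpha)^{-d/2}$. □

We can now prove convergence. The random choices affect the cost of the method, but not the validity of the following statements.

**Theorem 5.2.** *Under the assumptions of Section 2, let $\alpha\in[0,1]$ and $\|y_d\|\le R$. The sets $\mathcal U_k$, $k\ge1$, produced by Algorithm 4.3 have the following properties.*

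*(a) For every $\bar u\in\Sigma(y_d)$ there is $u\in\mathcal U_k$ with*
$$\sqrt\alpha\,\|u-\bar u\|+\|y_u-y_{\bar u}\|+\|p_u-p_{\bar u}\|_{L^\infty}\lesssim\delta_k,\qquad J(u)\le J(\bar u)+C\delta_k^2 .$$

*(b) For every $u\in\mathcal U_k$ there are $t\in V_H$ and $\hat u\in\Sigma(y_d+t)$ with $\|t\|+\|u-\hat u\|_\alpha\lesssim\delta_k$.*

*(c) For every $y_0\in L^2(\Omega)$ and almost every $y_d\in\mathcal Y_R$, the set $\Sigma(y_d)$ is finite. Its Hausdorff distance from $\mathcal U_k$ in $\|\cdot\|_\alpha$ is at most $C(1+\kappa)\delta_k$ for all $k$, with $\kappa=\kappa(\alpha,y_d)$ from Theorem 3.5.*

*Proof.* Let $\bar u\in\Sigma(y_d)$. Since $0\le\alpha_k-\alpha\le\delta_k^2$, (5.1) shows that $\bar u$ is $C_2\delta_k$-stationary for the parameter $\alpha_k$. A cube of level $k$ containing $B\bar u$ has its center within $\sqrt nR_0\delta_k\le C_2\delta_k$ of $B\bar u$. By Lemma 5.1(a) and induction on $k$, such a cube belongs to $\mathcal C_k$.

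We have $\|\cdot\|_\alpha\le\|\cdot\|_{\alpha_k}$, and the objectives for $\alpha$ and $\alpha_k$ differ by $O(\delta_k^2)$. So Lemma 5.1(a) and (2.7) prove (a).

Passing from $\alpha_k$ to $\alpha$ changes both sides of (2.4) by $O(\delta_k^2)$. By Lemma 5.1(b), there is thus a constant $C_4$ such that every $u\in\mathcal U_k$ is $C_4\delta_k$-stationary for $\alpha$. Lemma 3.4 gives (b). Theorem 3.5(b) and part (a) give (c). □

To state the complexity, put
$$\mathcal W_\alpha(\delta)=\big(\delta(\delta+\sqrt\alpha)\big)^{-d/2}|\log\delta|^{d+5}.$$

**Theorem 5.3.** *Under the assumptions of Section 2, let $\alpha\in[0,1]$, $y_0\in L^2(\Omega)$ and $k\ge1$. There is a measurable function $\Lambda_k$ on $\mathcal Y_R$ such that $\#\mathcal U_k\le\Lambda_k(y_d)$, the expected cost of the first $k$ levels of Algorithm 4.3 is at most*
$$\Lambda_k(y_d)\,\mathcal W_\alpha(\delta_k),$$
*and*
$$\int_{\mathcal Y_R}\Lambda_k(y_d)\,dy_d\le C, \tag{5.7}$$
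*with $C$ independent of $\alpha$, $y_0$ and $k$. For almost every $y_d\in\mathcal Y_R$, the factor $\Lambda_k(y_d)$ can be replaced by a finite number independent of $k$. For every $y_d\in\mathcal Y_R$ it can be replaced by $C\delta_k^{-n}$.*

*Proof.* Let $j\ge1$. By Lemma 5.1(b) and the preceding proof, the center of each cube in $\mathcal C_j$ lies within $C\delta_j$ of $Bu$ for some $C_4\delta_j$-stationary control $u$. The centers lie on a grid of width $2R_0\delta_j$, and $\|Bv\|\le\|v\|_\alpha$. Theorem 3.5(c) therefore gives
$$\#\mathcal C_j\lesssim\nu_{C_4\delta_j}(y_d)$$
for every outcome of the random choices.

Level $j$ makes $2^n\#\mathcal C_{j-1}$ calls of Algorithm 4.2. Since $\sqrt{\alpha_j}\approx\delta_j+\sqrt\alpha$, each call has expected cost $O(\mathcal W_\alpha(\delta_j))$ by Lemma 5.1(c). Also $\mathcal W_\alpha(\delta_j)\le2^{j-k}\mathcal W_\alpha(\delta_k)$ for $j\le k$. We may thus take
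$$\Lambda_k=C\Big(1+\sum_{j=1}^k2^{j-k}\nu_{C_4\delta_j}\Big),$$
which satisfies (5.7).

For a target as in Theorem 3.5(b), the same count gives $\#\mathcal C_j\lesssim(1+\kappa)^n\,\#\Sigma(y_d)$ for all $j$. For an arbitrary target, $\#\mathcal C_j\le\delta_j^{-n}$. □

Global minimization is a special case.

**Corollary 5.4.** *Under the assumptions of Section 2, let $\alpha\in[0,1]$, $\|y_d\|\le R$ and $0<\varepsilon\le\frac12$. One can compute $u\in U_{ad}$ and a number $\tilde J$ with*
$$J(u)\le\min_{U_{ad}}J+\varepsilon,\qquad\big|\tilde J-\min_{U_{ad}}J\big|\le\varepsilon .$$
*The expected cost is at most $C\Lambda_k(y_d)\,\varepsilon^{-d/2}|\log\varepsilon|^{d+5}$, where $\delta_k^2\approx\varepsilon$ and $\Lambda_k$ is as in Theorem 5.3.*

*Proof.* Global minimizers are stationary. By Theorem 5.2(a), $\mathcal U_k$ contains a control whose objective value is within $C\delta_k^2$ of the minimum. Evaluate $J$ on $\mathcal U_k$ to accuracy $O(\delta_k^2)$ by Lemma 2.2, using the finer of the current mesh and $\mathcal T_{\delta_k}$. Return the smallest computed value and its control. It remains to take $\delta_k^2$ a small multiple of $\varepsilon$ and to note that $\mathcal W_\alpha\le\mathcal W_0$. □

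**Remark 5.5.** Take any target of norm at most $R-r$ and add a uniformly distributed element of the ball of radius $r$ in $V_H$. By (5.7), the mean cost is $O(r^{-n}\mathcal W_\alpha(\delta_k))$. For fixed $\alpha>0$ and almost every target, all stationary controls are approximated in $L^2$ at the rate $N^{-2/d}$ up to logarithms, where $N$ is the expected cost. For $d=2$ this is the rate observed numerically in [18, Section 5] for the single optimal control of a convex problem.

**Remark 5.6.** The results have the following limits.

- For exceptional targets we prove only a polynomial cost bound, with an exponent independent of $\alpha$. The exceptional null set may depend on $\alpha$.
- The algorithm uses the constants $H,\lambda,c_*,C_*$ and the scaling of $W$. They are determined by the estimates above, but we have not evaluated them numerically.
- The constants in the cost bounds grow at least exponentially with $n$, so the theorems describe asymptotic complexity.
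- The proof of Theorem 3.3 uses that the control and the tracking term act on all of $\Omega$ and that both control bounds are finite.

## References

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze, Global minima for semilinear optimal control problems, Comput. Optim. Appl., 65 (2016), pp. 261-288.

[2] H. Amann, Saddle points and multiple solutions of differential equations, Math. Z., 169 (1979), pp. 127-166.

[3] N. Arada, E. Casas and F. Tröltzsch, Error estimates for the numerical approximation of a semilinear elliptic control problem, Comput. Optim. Appl., 23 (2002), pp. 201-229.

[4] A. Azouani and E.S. Titi, Feedback control of nonlinear dissipative systems by finite determining parameters - a reaction-diffusion paradigm, Evol. Equ. Control Theory, 3 (2014), pp. 579-594.

[5] J.H. Bramble, J.E. Pasciak and J. Xu, Parallel multilevel preconditioners, Math. Comp., 55 (1990), pp. 1-22.

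[6] S.C. Brenner and L.R. Scott, The Mathematical Theory of Finite Element Methods, 3rd ed., Springer, New York, 2008.

[7] C. Buchheim, A. Grütering and C. Meyer, Parabolic optimal control problems with combinatorial switching constraints - Part III: Branch-and-bound algorithm, arXiv:2401.10018, 2024.

[8] E. Casas, Second order analysis for bang-bang control problems of PDEs, SIAM J. Control Optim., 50 (2012), pp. 2355-2372.

[9] L. Chen, R.H. Nochetto and J. Xu, Optimal multilevel methods for graded bisection grids, Numer. Math., 120 (2012), pp. 1-34.

[10] C. Christof and D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250, 2020.

[11] L.C. Evans and R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

[12] P.E. Farrell, Á. Birkisson and S.W. Funke, Deflation techniques for finding distinct solutions of nonlinear partial differential equations, SIAM J. Sci. Comput., 37 (2015), pp. A2026-A2045.

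[13] C. Foias and G. Prodi, Sur le comportement global des solutions non-stationnaires des équations de Navier-Stokes en dimension 2, Rend. Sem. Mat. Univ. Padova, 39 (1967), pp. 1-34.

[14] C. Foias and R. Temam, Structure of the set of stationary solutions of the Navier-Stokes equations, Comm. Pure Appl. Math., 30 (1977), pp. 149-164.

[15] F. Fuica and N. Jork, On quantitative sufficient second-order optimality conditions for elliptic optimal control problems, arXiv:2608.14525, 2026.

[16] F.D. Gaspoz and P. Morin, Convergence rates for adaptive finite elements, IMA J. Numer. Anal., 29 (2009), pp. 917-936.

[17] W. Gong, H. Xie and N. Yan, A multilevel correction method for optimal controls of elliptic equation, SIAM J. Sci. Comput., 37 (2015), pp. A2198-A2221.

[18] W. Gong, H. Xie and N. Yan, Adaptive multilevel correction method for finite element approximations of elliptic optimal control problems, J. Sci. Comput., 72 (2017), pp. 820-841. Numbering refers to the preprint of September 27, 2016.

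[19] P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, Boston, 1985.

[20] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, Comput. Optim. Appl., 30 (2005), pp. 45-61.

[21] B. Houska and B. Chachuat, Global optimization in Hilbert space, Math. Program., 173 (2019), pp. 221-249.

[22] J.A. Kelner and E. Nikolova, On the hardness and smoothed complexity of quasi-concave minimization, Proc. 48th IEEE Symposium on Foundations of Computer Science, 2007.

[23] Q. Lin and H. Xie, A multi-level correction scheme for eigenvalue problems, Math. Comp., 84 (2015), pp. 71-88.

[24] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J., 29 (1962), pp. 341-346.

[25] Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, SIAM J. Optim., 22 (2012), pp. 341-362.

[26] D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485, 2020.

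[27] M. Pokotylo and P. Manns, McCormick relaxations for PDE-constrained optimization on multi-dimensional domains, arXiv:2609.08614, 2026.

[28] R.A. Poliquin and R.T. Rockafellar, Prox-regular functions in variational analysis, Trans. Amer. Math. Soc., 348 (1996), pp. 1805-1838.

[29] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM, 51 (2004), pp. 385-463.

[30] F. Tröltzsch, Optimal Control of Partial Differential Equations: Theory, Methods and Applications, American Mathematical Society, Providence, 2010.
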